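# Can We Tell Which Algorithms Have Tight Generalization Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger asked for a useful condition that is necessary and sufficient for a learning algorithm to have a tight generalization bound. We show that for distribution-free bounds there is no simple such condition. First, we prove that every finite estimation problem with a binary target is, up to an arbitrarily small error, the problem of bounding the loss of some learning algorithm. We deduce that it is PSPACE-complete to tell an algorithm with an almost exact bound from one whose loss can barely be estimated better than by a constant. Unconditionally, no black-box criterion with boundedly many quantifiers separates the two cases. We also construct an efficient algorithm that has a tight bound, although every nontrivial bound for it is PSPACE-hard to compute. Finally, we give a characterization of matching complexity.

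## 1 Introduction

Suppose that an algorithm $A$ is trained on a sample $S$ from an unknown distribution $\mathcal D$. A generalization bound is a number $b(S)$, computed without further data, such that with high probability

$$L_{\mathcal D}(A(S))\le b(S).$$

The bound is *uniformly tight* if the two sides are also close, whatever $\mathcal D$ is. Such a bound tells us both when learning has succeeded and when it has failed.

Gastpar et al. (2024a) showed that in the overparameterized setting a uniformly tight bound must be tailored to the algorithm, and they asked which algorithms have one. Gastpar et al. (2024b) gave partial answers. Stability suffices, while an inductive bias towards about $2^{|S|}$ nearly orthogonal functions is an obstruction. They also expressed the best average-case accuracy, for a given collection of distributions, as a conditional variance.

Learnability is characterized by the VC dimension, whose definition has three quantifiers. One might hope for something similar here, perhaps a suitable notion of stability.

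> **Question 1.** Is there a simple property of an algorithm that determines whether it has a uniformly tight generalization bound? If an efficient algorithm has such a bound, does it have one that can be computed efficiently?

We answer both parts in the negative, the second under an assumption that we also show to be necessary. In both cases the exact complexity is polynomial space.

### 1.1 Setting

The domain is $\mathcal X=\{0,1\}^n$, the labels are $\pm1$, and $L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. A learning rule is a map $A:(\mathcal X\times\{\pm1\})^m\to\{\pm1\}^{\mathcal X}$. A *circuit for $A$* computes $(S,x)\mapsto A(S)(x)$. Bounds and estimators are functions from samples to $[0,1]$, and they may depend on $A$ arbitrarily.

**Definition 1** (Gastpar et al., 2024b). A bound $b$ is *uniformly tight for $A$ with precision $\varepsilon$ and confidence $\delta$* if every distribution $\mathcal D$ satisfies

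$$\Pr_{S\sim\mathcal D^m}\big[b(S)-\varepsilon\le L_{\mathcal D}(A(S))\le b(S)\big]\ge1-\delta .$$

It is convenient to work with a single number, as in Feldman et al. (2026a).

**Definition 2** (Estimation error). For an estimator $\mathcal E$, let

$$\mathsf{Err}(\mathcal E,\mathcal D)=\mathbb E_{S\sim\mathcal D^m}\big(\mathcal E(S)-L_{\mathcal D}(A(S))\big)^2 .$$

Let $\mathsf{Err}(\mathcal E)=\max_{\mathcal D}\mathsf{Err}(\mathcal E,\mathcal D)$, where $\mathcal D$ ranges over all distributions, and let $\mathsf{Est}(A)=\min_{\mathcal E}\mathsf{Err}(\mathcal E)$.

The constant estimator $1/2$ shows that $\mathsf{Est}(A)\le1/4$ for every $A$.

**Fact 1.** If $\mathsf{Err}(\mathcal E)\le\varepsilon^2\delta/4$, then by Markov's inequality $\min\{1,\mathcal E+\varepsilon/2\}$ is uniformly tight with precision $\varepsilon$ and confidence $\delta$. Conversely, if $b$ is uniformly tight with these parameters, then $\mathcal E=\max\{0,b-\varepsilon/2\}$ has $\mathsf{Err}(\mathcal E)\le\varepsilon^2/4+\delta$.

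For instance, a bound with precision $1/2$ and confidence $1/6$ already gives an estimator with error below $0.24$.

We will compare loss estimation with the following abstract task.

**Definition 3** (Guessing problem). A *guessing problem* $G$ consists of

- a nonempty set of parameters $\Theta\subseteq\{0,1\}^\ell$;
- a target $\tau:\Theta\to\{\pm1\}$;
- views $V_\omega:\Theta\to\{0,1\}^\ell$, indexed by a set $\Omega$ of $r$ *coin values*, where $r$ is a power of two.

A *guess* is a function $g(\omega,v)\in[-1,1]$. Its *error* at $\theta$ is $\mathbb E_\omega\big(g(\omega,V_\omega(\theta))-\tau(\theta)\big)^2$ for uniform $\omega$. Its error under a prior $\pi$ is the average of this over $\theta\sim\pi$. The *value* $\mathsf{val}(G)\in[0,1]$ is the least worst-case error of a guess.

By the minimax theorem, there is a prior under which every guess has error at least $\mathsf{val}(G)$.

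Revealing the coin loses no generality. If an observation $M(\theta;\omega)$ is generated from a private coin, add a shift $s$ to the parameter and put $V_\omega(\theta,s)=M(\theta;\omega\oplus s)$. A guess may ignore $\omega$, and for uniform $s$ it gains nothing from $\omega$.

### 1.2 Examples

The first example shows why local conditions are unlikely to suffice.

**Example 1** (Ambiguity is global). Take a finite bipartite graph whose edges are properly colored with $r$ colors. Let $\Theta$ be its vertices and let $\tau(\theta)$ be the side of $\theta$. The view $V_\omega(\theta)$ is the edge of color $\omega$ at $\theta$, or $\theta$ itself if there is no such edge.

If the graph is $r$-regular, then under the uniform prior both endpoints of the observed edge are equally likely, so the value is $1$. If the graph is a rooted tree, guess the side of the endpoint nearer the root. At each vertex this fails for at most one color, so the value is at most $4/r$. Yet a regular graph of large girth looks like a tree around every vertex. □

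To turn such a problem into a learning problem, we want the training set to reveal only a view, and one more point to reveal the parameter. The obvious attempt fails.

**Example 2** (Hiding admits impostors). Let the data points be $(u,P(u))$, where $u$ is uniform in a large field $\mathbb F$ and $P$ is a random polynomial of degree at most $m$. Then $m$ points hide the coefficient of $u^m$, and $m+1$ points reveal it.

However, the training set looks like a sample from the uniform distribution on $\mathbb F^2$. Under that distribution, each test point decodes to an unrelated coefficient. A uniformly tight bound must handle this distribution too, so it may fail to exist for a reason unrelated to the problem we meant to encode. □

Our main construction hides the parameter while remaining sound against every distribution.

### 1.3 Our Results

The first result says that distribution-free loss estimation is as general as estimation itself.

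**Theorem** (Informal version of Theorem 1). *Every guessing problem $G$ can be converted efficiently into a learning algorithm $A$ with $\mathsf{Est}(A)\approx\mathsf{val}(G)/4$.*

The data points are shares in a verifiable secret sharing scheme. A training set reveals all of the shared data except one row, and the missing row changes when any training point is exchanged for a new one. Cheating that is invisible in one training set is therefore visible in almost all of its neighbors.

We then encode interactive proofs as guessing problems. This has three consequences.

**Theorem** (Informal version of Theorem 2). *Given a circuit for $A$, it is PSPACE-complete to distinguish $\mathsf{Est}(A)\approx0$ from $\mathsf{Est}(A)\approx1/4$.*

This is the widest possible gap. Unless $\mathsf{NP}=\mathsf{PSPACE}$, it follows that neither the existence nor the nonexistence of a tight bound always has a proof of polynomial length. The next result needs no assumption.

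**Theorem** (Informal version of Theorem 3). *No criterion built from boundedly many quantifiers and efficient black-box tests of $A$ separates these two cases.*

Even when a tight bound is known to exist, it may be unusable.

**Theorem** (Informal version of Theorem 4). *There is a polynomial-time learning algorithm that has a uniformly tight bound, such that every bound for it with precision $1/2$ and confidence $1/6$ is PSPACE-hard to compute, under non-uniform reductions.*

The hard algorithms can be taken to interpolate their training data. Alternatively, in Theorems 2 and 4 they can be ReLU networks trained by a step of gradient descent. Our last result shows that the problem is no harder than this.

**Theorem** (Informal version of Theorem 5). *Iterating the conditional variance of Gastpar et al. (2024b) for polynomially many rounds approximates $\mathsf{Est}(A)$ and produces a nearly optimal estimator. Both can be computed in polynomial space.*

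These results concern general criteria for distribution-free bounds. The hard algorithms are artificial, and we make no claim about any particular algorithm used in practice. The hard distributions also have an unknown marginal, and under them one fresh unlabeled point would essentially reveal the loss. We leave open the complexity of the question for a known marginal.

### 1.4 Related Works

The closest works are Gastpar et al. (2024a,b), discussed above. Feldman et al. (2026a) study the equivalent problem of estimating the probability of a data-dependent event. They give sufficient conditions based on stability, VC dimension and mutual information, as well as further inestimable examples. Feldman et al. (2026b) show that every rule on a $d$-point domain has an estimator with small constant error from $\widetilde O(\sqrt d)$ samples, with running time polynomial in $d$. Our results concern exponentially large domains, where the answer depends on the algorithm. Talwar (2026) studies evaluation when the algorithm is unknown. Nagarajan and Kolter (2019) and Bartlett and Long (2021) rule out particular forms of bounds. We know of no earlier result on the complexity of recognizing estimable algorithms.

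For comparison, computing the VC dimension of a class given by a circuit is $\Sigma_3^p$-complete (Schaefer, 1999; see also Mossel and Umans, 2002). Ben-David et al. (2019) exclude a dimension for a different learning problem by set-theoretic means, whereas all of our objects are finite. Hardt and Ullman (2014) prove cryptographic hardness of answering many adaptive queries from an unknown analyst. Here there is one query, chosen by a known rule.

Several of our tools are classical.

- Pairwise checks of shares go back to Ben-Or, Goldwasser and Wigderson (1988). We use the symmetric-matrix form of Cramer, Damgård and Maurer (2000).
- Codes in which subset sums control linear dependence appear in Roth and Lempel (1989).
- The leave-one-out argument follows Haussler, Littlestone and Warmuth (1994).
- Encoding interaction as the consistency of distributions is in the spirit of Rosgen and Watrous (2005) and Ito, Kobayashi and Matsumoto (2009).
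- Theorem 4 ends with a minimax boosting argument, as in Impagliazzo (1995).
- Theorem 5 is an application of multiplicative weights (Freund and Schapire, 1999).
- Emulating an algorithm by gradient descent on a designed network is an idea of Abbe and Sandon (2020).

### 1.5 Preliminaries

**Definition 4** (Game). A *game of depth $T\ge1$* is a complete binary tree of depth $T$. Each internal node is a prover node or a chance node, and each leaf accepts or rejects. The value $p(v)$ is $1$ at accepting leaves and $0$ at rejecting leaves. At a prover node it is the maximum of the children's values, and at a chance node it is their average. The value of the game is the value of its root.

A *game family* for a language $\mathcal L$ assigns to each string $z$ a game $\Gamma_z$ whose depth is a fixed polynomial in $|z|$. Node types and leaf labels must be computable in polynomial time. The value must be $1$ if $z\in\mathcal L$ and at most $1/2$ otherwise. This is a public-coin interactive proof with perfect completeness.

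**Fact 2** (Lund et al., 1992; Shamir, 1992). Every language in $\mathsf{PSPACE}$ has a game family.

**Fact 3** (Aiello, Goldwasser and Håstad, 1986). There is an oracle $O$ with $\mathsf{IP}^O\not\subseteq\mathsf{PH}^O$. Hence some language outside $\mathsf{PH}^O$ has a game family computable in polynomial time with access to $O$.

The second sentence uses the transformations to public coins (Goldwasser and Sipser, 1986) and to perfect completeness (Fürer et al., 1989). Both hold relative to every oracle.

## 2 Universality of Loss Estimation

Access to a guessing problem means the ability to test membership in $\Theta$ and to evaluate $\tau$ and the views. A rule *interpolates* if it has zero training error on every sample without conflicting labels.

**Theorem 1.** *There is a constant $C$ with the following property. Let $G$ be a guessing problem with $r$ coin values, let $\eta\in(0,1/2]$, and let $m\ge Cr^2/\eta^5$. Then there is a learning rule $A$ with sample size $m$ such that*

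$$\Big|\mathsf{Est}(A)-\tfrac14\mathsf{val}(G)\Big|\le\eta .$$

*Moreover:*

1. *The input length is $\mathrm{poly}(m,\ell)$, and $A(S)(x)$ is computable in time $\mathrm{poly}(m,\ell)$ given access to $G$.*
2. *For every estimator $\mathcal E$ and prior $\pi$ on $\Theta$, there is a circuit $\Sigma$ of size $\mathrm{poly}(m,\ell)$ such that the guess $1-2\mathcal E(\Sigma(\omega,v))$ has error at most $4\,\mathsf{Err}(\mathcal E)+4\eta$ under $\pi$.*
3. *$A$ can be chosen to interpolate. Alternatively, if $m$ is odd and $G$ is given by circuits, $A(S)$ can be the sign of a ReLU network after one full-batch gradient step on the hinge loss. The network and its initial weights are constructible in polynomial time.*

The proof appears in Appendix A.

The theorem is not confined to one critical sample size. Given a range of admissible sizes, take the product of the corresponding domains, and let the rule use the $m$-th factor when it receives $m$ examples. The displayed inequality then holds at every size in the range.

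## 3 Obstacles to a Simple Characterization

### 3.1 Deciding Whether a Tight Bound Exists

**Theorem 2.** *Fix $\eta\in(0,1/8)$. Given a circuit for a learning rule $A$, it is PSPACE-complete to distinguish*

$$\mathsf{Est}(A)\le\eta\qquad\text{from}\qquad\mathsf{Est}(A)\ge\tfrac14-\eta .$$

*Hardness holds for each of the two kinds of rules in Item 3 of Theorem 1.*

### 3.2 An Unconditional Impossibility Result

**Definition 5.** A *bounded criterion* is a statement of the form

$$\exists w_1\,\forall w_2\,\exists w_3\cdots w_d:\quad P^A(1^n,1^m,w_1,\dots,w_d).$$

Here $d$ is a constant, the $w_i$ are strings of length $\mathrm{poly}(n,m)$, and $P$ is a polynomial-time predicate that may evaluate $A(S)(x)$ on inputs of its choice.

This form is broad if we allow inverse-polynomial slack in numerical parameters. A probability can be approximated with two more quantifiers (Lautemann, 1983). In a statement about polynomially many independent draws, "for every distribution" can be replaced by a quantifier over short tuples, as in Appendix C.

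Bounded criteria therefore express polynomial bounds on the VC dimension of the range of $A$, distribution-free hypothesis and loss stability, and the accuracy of cross-validation. They also express the existence of an accurate estimator of a given polynomial size, and any fixed Boolean combination of these conditions.

**Theorem 3.** *Fix $\eta\in(0,1/8)$. No bounded criterion holds for all rules with $\mathsf{Est}(A)\le\eta$ and fails for all rules with $\mathsf{Est}(A)\ge1/4-\eta$.*

If the predicate may also read a circuit for $A$, then by Theorem 2 the same conclusion holds unless $\mathsf{PH}=\mathsf{PSPACE}$.

### 3.3 Computing a Tight Bound

**Theorem 4.** *Let $\mathcal L\in\mathsf{PSPACE}$. There are learning rules $A_1,A_2,\dots$, with a circuit for $A_t$ constructible in time $\mathrm{poly}(t)$, such that:*

1. *$\mathsf{Est}(A_t)\le1/t$.*
2. *If $\mathcal E_t$ is any estimator for $A_t$ with $\mathsf{Err}(\mathcal E_t)\le0.24$, then $\mathcal L\cap\{0,1\}^t$ is decided by a circuit of size $\mathrm{poly}(t)$ with gates that return the $O(\log t)$ leading bits of $\mathcal E_t$.*

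*The rules can be of either kind in Item 3 of Theorem 1.*

The proofs of Theorems 2 to 4 appear in Appendix B.

## 4 A Matching Characterization

Boundedly many quantifiers do not suffice, but polynomially many rounds of averaging do. Let $1/\eta$ be a positive integer, and put $N=(m+2)^2/\eta$ and $T=(n+1)N/\eta^2$. For a tuple $W$ of $N$ labeled examples, let $\mathcal D_W$ be its empirical distribution.

For $t=1,\dots,T$, define a prior on these tuples by

$$\pi_t(W)\ \propto\ \prod_{s<t}\big(1+\eta\,\mathsf{Err}(\mathcal E_s,\mathcal D_W)\big).$$

With $W\sim\pi_t$ and $S\sim\mathcal D_W^m$, let $\mathcal E_t(S)$ be $\mathbb E[L_{\mathcal D_W}(A(S))\mid S]$ rounded down to a multiple of $\eta$, and let

$$v_t=\mathbb E\big[\operatorname{var}\big(L_{\mathcal D_W}(A(S))\mid S\big)\big].$$

Write $\bar v$ and $\bar{\mathcal E}$ for the averages of $v_t$ and $\mathcal E_t$ over $t$.

**Theorem 5.** *Every learning rule $A$ satisfies*

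$$\bar v\ \le\ \mathsf{Est}(A)\ \le\ \mathsf{Err}(\bar{\mathcal E})\ \le\ \bar v+4\eta .$$

*Given black-box access to $A$, one can compute $\bar{\mathcal E}(S)$, and approximate $\bar v$ to within $\eta$, in space $\mathrm{poly}(n,m,1/\eta)$.*

The proof appears in Appendix C. Theorems 4 and 5 together settle the second part of Question 1.

**Corollary 1.** *The following are equivalent.*

1. *Every rule with a circuit of size $s$ has an estimator with a circuit of size $\mathrm{poly}(s)$ and error at most $\mathsf{Est}(A)+0.01$.*
2. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

*Proof.* Theorem 4 shows that the first statement implies the second. For the converse, take $\eta=1/400$ in Theorem 5. Each bit of $\bar{\mathcal E}(S)$ is a PSPACE predicate of $S$ and the circuit for $A$, so it has a circuit of polynomial size. □

## Appendix A. Proof of Theorem 1

We assume $m\ge8r^2/\eta^5$ and prove the theorem with additive errors $O(\eta)$, where the constants are absolute. Rescaling $\eta$ then gives the statement.

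### A.1 The Construction

**Indices.** Let $k$ be the least power of two with $k\ge1/\eta$, and let $K=kr$. Let $\mathbb F$ be the field whose order $q$ is the least power of two with $q\ge m^2/\eta$. Identify $\Omega$ with a vector space over $\mathbb F_2$, and fix a surjective $\mathbb F_2$-linear map

$$\lambda=(\beta,\omega):\ \mathbb F\to\mathbb F_2^{\log_2k}\times\Omega .$$

Call $(u_1,\dots,u_m)\in\mathbb F^m$ *balanced* if its entries are distinct and each of the $K$ values of $\lambda$ is taken at most $(1+\eta)m/K$ times. By Chebyshev's inequality and a union bound, a uniformly random tuple fails to be balanced with probability at most

$$\frac{m^2}{2q}+\frac{K^2}{\eta^2m}\le\eta. \tag{1}$$

**Tables.** The $k$ sets $\mathbb F_{[a]}=\beta^{-1}(a)$ are called *blocks*. A *table* for block $a$ is an array $(w_{c,d})_{c,d\in\mathbb F_{[a]}}$ with entries in $\mathbb F^\ell$. Regard $\{0,1\}^\ell$ as a subset of $\mathbb F^\ell$. The table *encodes* $\theta\in\Theta$ if

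$$\sum_c w_{c,c}=\theta\qquad\text{and}\qquad\sum_{c\ne d}w_{c,d}=V_{\omega(d)}(\theta)\quad\text{for all }d\in\mathbb F_{[a]}, \tag{2}$$

where the sums range over the block. A table is *valid* if it encodes some parameter, which is then unique. Together, the tables of all blocks have one row for each $c\in\mathbb F$. Each row consists of $J=\ell q/k$ field elements.

**Points.** For $c,u\in\mathbb F$, let

$$e_c(u)=\big(1,u,\dots,u^{m-2},\ u^m-cu^{m-1}\big)\in\mathbb F^m .$$

A point of the domain is a tuple $x=\big(u,(s_{c,j})_{c\in\mathbb F,\,j\in[J]}\big)$, with *index* $u\in\mathbb F$ and *shares* $s_{c,j}\in\mathbb F^m$. Since $q$ is a power of two, the domain is a Boolean cube.

In the intended use, the $j$-th element of row $c$ is the $(m,m)$ entry of a symmetric matrix $M_{c,j}$, and $s_{c,j}=M_{c,j}e_c(u)$. Two points $x,x'$ are *compatible* if $u\ne u'$ and

$$\langle s_{c,j},e_c(u')\rangle=\langle s'_{c,j},e_c(u)\rangle\qquad\text{for all }c,j .$$

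Lemma 1 in Appendix D shows the following. Any $m+1$ pairwise compatible points determine all of the matrices, and hence all rows. Any $m$ pairwise compatible points with index sum $c$ determine all rows except row $c$. By uniqueness, these agree with the rows determined by any pairwise compatible superset.

**The rule.** The rule $A_0$ ignores the labels. For a sample $S$, let $c=c(S)$ be the sum of its indices. Call $S$ *good* if

- its indices are balanced;
- its points are pairwise compatible;
- the table of every block other than $\beta(c)$ is valid.

A good sample also determines the vector

$$v(S)=\sum_{c'\in\mathbb F_{[\beta(c)]}\setminus\{c\}}w_{c',c},$$

which does not involve row $c$.

Set $A_0(S)(x)=\tau(\theta)$ if $S$ is good, $x$ is compatible with every point of $S$, and the table of block $\beta(c)$ determined by these $m+1$ points encodes $\theta$. In all other cases set $A_0(S)(x)=+1$.

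The rule $A$ is either $A_0$ or its interpolating version. The latter predicts $y_i$ at $x$ if $i$ is the first position with $x_i=x$, and predicts $A_0(S)(x)$ if there is no such position. Item 1 holds for both, because decoding is linear algebra over a field of polynomial size.

### A.2 An Estimator for Every Distribution

Let $g^*$ be an optimal guess for $G$, extended arbitrarily to views in $\mathbb F^\ell$. Define

$$\hat g(S)=\begin{cases}g^*\big(\omega(c(S)),v(S)\big)&\text{if }S\text{ is good},\\+1&\text{otherwise.}\end{cases}$$

**Claim 1.** *Let $W=(x_1,\dots,x_{m+1})$ be any tuple of points, and let $W_{-i}$ omit the $i$-th. Then*

$$\frac1{m+1}\sum_{i=1}^{m+1}\big(\hat g(W_{-i})-A_0(W_{-i})(x_i)\big)^2\le\mathsf{val}(G)+8\eta .$$

*Proof.* Let $I$ be the set of $i$ for which $W_{-i}$ is good. Terms outside $I$ vanish, and every term is at most $4$. If $|I|\le2$, the left side is at most $8/(m+1)\le8\eta$.

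Suppose $|I|\ge3$. Every pair of positions lies in some good $W_{-i}$. So the points of $W$ are pairwise compatible, and they determine all $k$ tables.

Let $c_i=c(W_{-i})=\sum_ju_j-u_i$. Some $W_{-i}$ has balanced indices, and $K\le\eta m$. Hence each value occurs among $\lambda(u_1),\dots,\lambda(u_{m+1})$ at most

$$Q=(1+2\eta)m/K$$

times. By linearity, the same is true of $\lambda(c_1),\dots,\lambda(c_{m+1})$.

Suppose first that the table of some block $a$ is invalid. Whenever $\beta(c_i)\ne a$, the sample $W_{-i}$ determines this entire table, so it is not good. Hence $|I|\le rQ\le2\eta m$, and the left side is at most $8\eta$.

Otherwise, the table of each block $a$ encodes a parameter $\theta_a$. If $i\in I$ and $\lambda(c_i)=(a,\omega)$, then $v(W_{-i})=V_\omega(\theta_a)$ by (2), and $A_0(W_{-i})(x_i)=\tau(\theta_a)$. The sum is therefore at most

$$Q\sum_a\sum_\omega\big(g^*(\omega,V_\omega(\theta_a))-\tau(\theta_a)\big)^2\le QK\,\mathsf{val}(G)=(1+2\eta)\,m\,\mathsf{val}(G).$$

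Since $\mathsf{val}(G)\le1$, the claim follows. □

Fix any distribution $\mathcal D$. By exchangeability, a sample $S\sim\mathcal D^m$ and an independent test point $x$ satisfy

$$\mathbb E\big(\hat g(S)-A_0(S)(x)\big)^2\le\mathsf{val}(G)+8\eta. \tag{3}$$

It remains to account for the labels. Let $B_\pm$ be the rules obtained from $A$ by replacing $A_0(S)(x)$ with the constant $\pm1$. Each is either a constant rule or a memorizing rule. Write $L_\pm=L_{\mathcal D}(B_\pm(S))$.

To estimate $L_\pm$, train $B_\pm$ on the first $m-t$ examples, and let $\mathcal E_\pm$ be its error on the last $t=\lceil\sqrt m\rceil$. The sampling variance is at most $1/(4t)$. Adding the last $t$ examples changes the hypothesis only at points that first occur among them. If $p$ is the marginal of $\mathcal D$, the expected mass of these points is at most

$$\sum_xp_x\cdot tp_x(1-p_x)^{m-t}\le\frac t{m-t}.$$

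So $\mathbb E(\mathcal E_\pm-L_\pm)^2=O(m^{-1/2})=O(\eta^2)$.

Now define

$$\mathcal E=\frac{1+\hat g}2\,\mathcal E_++\frac{1-\hat g}2\,\mathcal E_- .$$

At each $x$, the rule $A$ predicts as $B_+$ or as $B_-$ according to the sign $A_0(S)(x)$. Therefore

$$\Big|L_{\mathcal D}(A(S))-\frac{1+\hat g}2L_+-\frac{1-\hat g}2L_-\Big|\le\frac12\,\mathbb E_x\big|A_0(S)(x)-\hat g(S)\big| .$$

By (3), Jensen's inequality and the triangle inequality,

$$\sqrt{\mathsf{Err}(\mathcal E,\mathcal D)}\le\tfrac12\sqrt{\mathsf{val}(G)+8\eta}+O(\eta).$$

Squaring gives $\mathsf{Est}(A)\le\mathsf{val}(G)/4+O(\eta)$.

### A.3 From Estimators to Guesses

We now prove Item 2. Applied to an optimal estimator and a least favorable prior, it also gives $\mathsf{Est}(A)\ge\mathsf{val}(G)/4-O(\eta)$.

Given a prior $\pi$, generate a distribution $\mathcal D$ as follows, using independent randomness throughout.

1. For each block $a$, draw $\theta_a\sim\pi$ and a uniformly random table that encodes $\theta_a$.
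2. For each $c$ and $j$, draw a uniformly random symmetric matrix $M_{c,j}$ whose $(m,m)$ entry is the $j$-th element of row $c$.
3. Let $\mathcal D$ be uniform on the $q$ points $\big(u,(M_{c,j}e_c(u))_{c,j}\big)$, all labeled $+1$.

Draw $S\sim\mathcal D^m$, and put $c=c(S)$, $\omega=\omega(c)$ and $\theta=\theta_{\beta(c)}$. The indices of $S$ are uniform and independent of $\mathcal D$. Hence $\omega$ is uniform, and $\theta\sim\pi$ is independent of the indices.

**The loss reveals the target.** If the indices are balanced, then $S$ is good. In that case $A(S)$ equals $+1$ on the $m$ sample points and $\tau(\theta)$ on the rest of the support. Its loss is then

$$L=\Big(1-\frac mq\Big)\frac{1-\tau(\theta)}2 .$$

By (1), it follows that $\mathbb E|1-2L-\tau(\theta)|\le2\eta+2m/q\le4\eta$. Squaring is $4$-Lipschitz on $[-2,2]$, so

$$\mathbb E\big(1-2\mathcal E(S)-\tau(\theta)\big)^2\le4\,\mathsf{Err}(\mathcal E)+16\eta. \tag{4}$$

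**The sample reveals only the view.** Condition on the indices and the parameters. By Item 3 of Lemma 1, the distribution of $S$ does not change if row $c$ is replaced by zeros before the matrices are drawn.

The equations in (2) involve disjoint sets of entries. In the table of block $\beta(c)$, row $c$ contains one entry of every equation except the one with $d=c$, of which it contains none. The other rows of this table are therefore uniform subject to the single constraint

$$\sum_{c'\ne c}w_{c',c}=V_\omega(\theta).$$

So $S$ can be simulated from $\omega$ and $v=V_\omega(\theta)$ alone:

1. Draw uniform indices conditioned on $\omega(c)=\omega$, where $c$ is their sum.
2. Draw the tables of the blocks other than $\beta(c)$ as before.
3. In block $\beta(c)$, set row $c$ to zero and fill the other rows uniformly. Then adjust one entry so that $\sum_{c'\ne c}w_{c',c}=v$.
4. Draw the matrices, and output the points with the chosen indices, labeled $+1$.

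The joint distribution of $(\theta,\omega,S)$ is the same as before, so (4) still holds.

Given $\omega$, the random choices of the simulator are independent of $\theta$. For each $\omega$, fix them so as to minimize the conditional error. The output is then an affine function of $v$ over $\mathbb F$. These $r\le m$ affine functions form the required circuit $\Sigma$.

### A.4 Neural Networks

Let $m$ be odd. We construct a feedforward ReLU network $f_w$, with all weights and biases trainable, such that $\operatorname{sign}f_{w'}=A_0(S)$ for every $S$. Here

$$w'=w-\nabla_w\sum_i\max\{0,1-y_if_w(x_i)\}.$$

Write $\rho(t)=\max\{0,t\}$. The Boolean gates AND and NOT are computed by $\rho(2a+2b-3)$ and $\rho(1-2a)$. For integers $\mu$ and $t$, the bit $\mathbf 1[\mu\ge t]$ equals $\rho(4\mu-4t+2)-\rho(4\mu-4t+1)$. None of these units is evaluated at its kink.

Let the features $\phi_j(x)$ list the indicators that $x$ has index $u$, for $u\in\mathbb F$, and the products of these indicators with each bit of $x$. Put $\zeta_j=\sum_iy_i\phi_j(x_i)$.

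The indices of $S$ are distinct exactly when $m$ of the indicator coordinates of $\zeta$ are nonzero. In that case the absolute values of the other coordinates list the sample points. Since $A_0$ ignores order and labels, a polynomial-size circuit computes $A_0(S)(x)$ from $(\zeta,x)$. Also $\zeta\ne0$, because its indicator coordinates sum to the odd number $\sum_iy_i$.

The network has a memory unit $\mu_j=\rho(b_j)$ for each feature, with no inputs and with initial bias $b_j=m+1$. Its output is the sum of two branches, which share only the input and the memory units.

- The *writing branch* computes the features and outputs
$$\sum_j\Big[\rho\big(\mu_j-2(m+1)(1-\phi_j(x))\big)-(m+1)\phi_j(x)\Big].$$
- The *reading branch* interprets $\mu_j-m-1$ as $\zeta_j$ and outputs $B(o_+-o_-)$. The gate $o_\pm$ equals $1$ exactly when $\zeta\ne0$ and the circuit above returns $\pm1$.

Initially both branches output zero, so $w'=w+\sum_iy_i\nabla_wf_w(x_i)$. The gates $o_\pm$ are zero in a neighborhood of the initial weights. So the reading branch contributes no gradient, and its weights do not change.

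The derivative of the writing branch with respect to $b_j$ is $\phi_j(x)$. Thus $\mu_j=m+1+\zeta_j$ after the step, and the reading branch outputs $B\cdot A_0(S)(x)$.

The updated weights of the writing branch are at most $2^{\mathrm{poly}(m,\ell)}$ in absolute value, independently of $B$. The same is then true of its output. Taking $B$ larger than this bound completes the proof of Theorem 1. □

## Appendix B. Proofs of Theorems 2, 3 and 4

All three proofs combine Theorem 1 with Lemma 2 in Appendix E, which turns pairs of games into a guessing problem.

*Proof of Theorem 2.* Membership in PSPACE follows from Theorem 5.

For hardness, let $\mathcal L\in\mathsf{PSPACE}$ have the game family $(\Gamma_z)$ given by Fact 2. On input $z$, apply Lemma 2 with $Z=\{z\}$. Let $\Gamma_{z,+}=\Gamma_z$, and let $\Gamma_{z,-}$ be a game of the same depth in which every leaf accepts. The resulting guessing problem has value $1$ if $z\in\mathcal L$, and value at most $\eta$ otherwise.

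Apply Theorem 1 with accuracy $\eta/2$ and the least admissible odd $m$. In polynomial time, this produces a rule $A_z$ with

$$z\in\mathcal L\ \Rightarrow\ \mathsf{Est}(A_z)\ge\tfrac14-\eta,\qquad z\notin\mathcal L\ \Rightarrow\ \mathsf{Est}(A_z)\le\eta .$$

This is the required reduction. □

*Proof of Theorem 3.* Take $O$ and $\mathcal L\notin\mathsf{PH}^O$ from Fact 3. The reduction above uses the game family only as a black box. It therefore gives rules $A_z$ with the same two implications, where $A_z(S)(x)$ is computable in time $\mathrm{poly}(|z|)$ with access to $O$.

A bounded criterion as in the theorem would hold for $A_z$ exactly when $z\notin\mathcal L$. This would place the complement of $\mathcal L$, and hence $\mathcal L$, in $\mathsf{PH}^O$. □

*Proof of Theorem 4.* Let $Z=\{0,1\}^t$. Put $\chi(z)=+1$ for $z\in\mathcal L$ and $\chi(z)=-1$ otherwise. By Fact 2, there are game families $(\Gamma_{z,+})$ for $\mathcal L$ and $(\Gamma_{z,-})$ for its complement. Pad them to a common depth. Then $\Gamma_{z,\chi(z)}$ has value $1$, and $\Gamma_{z,-\chi(z)}$ has value at most $1/2$.

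Apply Lemma 2 and then Theorem 1, both with $\eta=1/(200t)$, using the least admissible odd $m$. The resulting rule $A_t$ has $\mathsf{Est}(A_t)\le\eta/4+\eta\le1/t$.

Suppose $\mathsf{Err}(\mathcal E_t)\le0.24$. Let $\nu$ be any distribution on $Z$, and let $\pi$ be the prior from Item 3 of Lemma 2. Item 2 of Theorem 1 gives a guess $1-2\mathcal E_t\circ\Sigma$ with error at most $0.98$ under $\pi$. Lemma 2 then gives a restriction $\Sigma'$ of $\Sigma$ such that

$$h(z)=\mathcal E_t(\Sigma'(z,-1))-\mathcal E_t(\Sigma'(z,+1))$$

satisfies $\mathbb E_{z\sim\nu}[\chi(z)h(z)]\ge0.01/r$.

The size bound on $\Sigma'$ does not depend on $\nu$, so these functions $h$ lie in a fixed finite family. By the minimax theorem, some distribution on this family satisfies $\chi(z)\,\mathbb E_hh(z)\ge0.01/r$ for every $z$.

Each $h$ takes values in $[-1,1]$. By Hoeffding's inequality and a union bound over $Z$, there are $O(r^2t)$ members whose average $\bar h$ satisfies $\chi(z)\bar h(z)\ge0.005/r$ for all $z$. The sign of $\bar h$ decides $\mathcal L$ on $Z$. Computing it requires only $O(\log r)=O(\log t)$ bits of each value of $\mathcal E_t$. □

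## Appendix C. Proof of Theorem 5

Conditional expectation minimizes mean squared error. So $v_t$ is the least average error of an estimator under $\pi_t$, and $v_t\le\mathsf{Est}(A)$. This gives the first inequality, and the second holds by definition.

For the third, let $e_t=\mathbb E_{W\sim\pi_t}\mathsf{Err}(\mathcal E_t,\mathcal D_W)$. The rounding gives $v_t\le e_t\le v_t+\eta^2$. The total unnormalized weight starts at $2^{(n+1)N}$ and is multiplied by $1+\eta e_t$ in round $t$. Compare its final value with the weight of a single tuple $W$, using $x-x^2\le\ln(1+x)\le x$ for $x\ge0$:

$$\sum_t\big(\eta\,\mathsf{Err}(\mathcal E_t,\mathcal D_W)-\eta^2\big)\le(n+1)N+\eta\sum_te_t .$$

Dividing by $\eta T$ and using convexity gives $\mathsf{Err}(\bar{\mathcal E},\mathcal D_W)\le\bar v+3\eta$ for every $W$.

Now let $\mathcal D$ be arbitrary. For independent test examples $(x,y)$ and $(x',y')$,

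$$\mathsf{Err}(\bar{\mathcal E},\mathcal D)=\mathbb E\Big[\big(\bar{\mathcal E}(S)-\mathbf 1[A(S)(x)\ne y]\big)\big(\bar{\mathcal E}(S)-\mathbf 1[A(S)(x')\ne y']\big)\Big].$$

This is the expectation of a $[-1,1]$-valued function of $m+2$ independent examples.

Draw $W\sim\mathcal D^N$, and then draw $m+2$ uniform positions in $W$. The positions are distinct except with probability at most $\binom{m+2}2/N\le\eta/2$. When they are distinct, the examples are independent draws from $\mathcal D$. Hence

$$\mathsf{Err}(\bar{\mathcal E},\mathcal D)\le\mathbb E_W\,\mathsf{Err}(\bar{\mathcal E},\mathcal D_W)+\eta\le\bar v+4\eta .$$

For the space bound, each $\mathsf{Err}(\mathcal E_s,\mathcal D_W)$ is an integer multiple of $\eta^2N^{-m-2}$. So the weights in a given round are rationals of polynomial length with a common denominator. The conditional expectation defining $\mathcal E_t(S)$ is a ratio of two sums over $W$. Each sum can be accumulated exactly in polynomial space, using recursive calls to $\mathcal E_s$ for $s<t$.

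The recursion has depth at most $T$, so the total space is polynomial. The numbers $e_t$ are computed in the same way, and their average is within $\eta^2$ of $\bar v$. □

## Appendix D. Technical Lemma for Secret Sharing

Recall that $e_c(u)=(1,u,\dots,u^{m-2},u^m-cu^{m-1})$. Call two pairs $(u,s),(u',s')\in\mathbb F\times\mathbb F^m$ *consistent* if $\langle s,e_c(u')\rangle=\langle s',e_c(u)\rangle$. Pairs of the form $(u,Me_c(u))$ with a common symmetric matrix $M$ are always consistent.

**Lemma 1.** *Fix $c\in\mathbb F$.*

1. *The vectors $e_c(u_i)$ span $\mathbb F^m$ for any $m+1$ distinct elements $u_i$. They also span for any $m$ distinct elements whose sum is not $c$.*
2. *If the pairs $(u_i,s_i)$ are pairwise consistent and the $e_c(u_i)$ span $\mathbb F^m$, then there is a unique matrix $M$ with $Me_c(u_i)=s_i$ for all $i$. This matrix is symmetric.*
3. *Suppose $u_1+\dots+u_m=c$, and let $M$ be uniform among symmetric matrices with $M_{mm}=t$. Then the distribution of $(Me_c(u_i))_{i\le m}$ does not depend on $t$.*

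*Proof.* For nonzero $p\in\mathbb F^m$, consider the nonzero polynomial

$$P(u)=\langle p,e_c(u)\rangle=p_mu^m-cp_mu^{m-1}+\sum_{j=0}^{m-2}p_{j+1}u^j .$$

It cannot have $m+1$ roots. If it has $m$ distinct roots $u_i$, then $p_m\ne0$ and $P=p_m\prod_i(u-u_i)$. Comparing coefficients of $u^{m-1}$ gives $\sum_iu_i=c$. This proves Item 1.

For Item 2, write $e_i=e_c(u_i)$. Choose a basis among these vectors, and define $M$ on the basis by $Me_i=s_i$. Consistency gives $e_j^{\mathsf T}Me_i=e_i^{\mathsf T}Me_j$ for basis vectors, so $M$ is symmetric. For any other $i$ and any basis vector $e_j$,

$$\langle s_i,e_j\rangle=\langle Me_j,e_i\rangle=\langle Me_i,e_j\rangle .$$

Hence $s_i=Me_i$. Uniqueness holds because the vectors span.

For Item 3, the polynomial $\prod_i(u-u_i)$ has the displayed form, with a coefficient vector $p$ satisfying $p_m=1$. This vector is orthogonal to every $e_c(u_i)$. So the bijection $M\mapsto M+(t'-t)pp^{\mathsf T}$ preserves symmetry and all $m$ shares, and it changes the $(m,m)$ entry from $t$ to $t'$. □

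## Appendix E. From Games to Guessing Problems

**Lemma 2.** *Let $Z$ be a nonempty finite set of strings. For each $z\in Z$, let $\Gamma_{z,+}$ and $\Gamma_{z,-}$ be games of depth $T$. For every $\eta\in(0,1)$ there is a guessing problem $G$ with $r=O(T^2/\eta)$ coin values, whose views are tuples, such that:*

1. *If for every $z$ at least one of its two games has value at most $1/2$, then $\mathsf{val}(G)\le\eta$.*
2. *If for some $z$ both games have value $1$, then $\mathsf{val}(G)=1$.*
3. *Suppose $\chi:Z\to\{\pm1\}$ is such that every $\Gamma_{z,\chi(z)}$ has value $1$. For each distribution $\nu$ on $Z$ there is a prior $\pi$ with the following property. If a guess $g$ has error at most $1-\alpha$ under $\pi$, with $\alpha>0$, then fixing the coin and all but one coordinate of the view gives a function $g'$ with*
$$\mathbb E_{z\sim\nu}\big[\chi(z)\big(g'(z,+1)-g'(z,-1)\big)\big]\ge\alpha/r .$$

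*Access to $G$ takes time polynomial in $T$, $1/\eta$ and the length of the strings, given access to $Z$ and the games.*

*Proof.* We first define four basic views that express conservation of flow along a winning strategy. We then amplify them.

**Basic views.** Regard the games as a disjoint forest. Call a node *allowed* if it is not a rejecting leaf. For an allowed node $v$ and a sign $\sigma$, define

$$\mathrm{out}(v,\sigma)=\begin{cases}(v,\sigma)&\text{if }v\text{ is internal},\\ \bot&\text{if }v\text{ is a leaf},\end{cases}$$

$$\mathrm{in}(v,\sigma)=\begin{cases}(u,-\sigma)&\text{if }v\text{ has parent }u,\\ (z,\kappa\sigma)&\text{if }v\text{ is the root of }\Gamma_{z,\kappa}.\end{cases}$$

Let $(U_1,U_2)=(\mathrm{in},\mathrm{out})$ at nodes of even depth, and $(U_1,U_2)=(\mathrm{out},\mathrm{in})$ at nodes of odd depth. If $u$ is a chance node with children $u0$ and $u1$, let $U_3(u0,\sigma)=(u,\sigma)$ and $U_3(u1,\sigma)=(u,-\sigma)$. At all other nodes let $U_3=\bot$. Finally, let $U_0=\bot$ everywhere.

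**Winning strategies hide the sign.** Suppose $\Gamma_{z,\kappa}$ has value $1$. Play it with an optimal prover and fair coins, and choose one of the $T+1$ visited nodes uniformly. Let $\mu=\mu_{z,\kappa}$ be the distribution of this node. It is supported on allowed nodes.

We have $\mu(u)=\mu(u0)+\mu(u1)$ at internal nodes, and $\mu(u0)=\mu(u1)$ at chance nodes. So for $v\sim\mu$, each $U_i(v,\sigma)$ gives equal mass to $(u,+1)$ and $(u,-1)$, for every node $u$. This proves the following.

> $(\ast)$ The distribution of $U_i(v,\sigma)$ does not depend on $\sigma$, except that $U_1$ has an atom of mass $1/(T+1)$ at $(z,\kappa\sigma)$.

**Under the hypothesis of Item 1, the sign leaks.** Choose $\chi(z)$ so that $\Gamma_{z,-\chi(z)}$ has value at most $1/2$. Put

$$\gamma=\frac1{4(T+1)},\qquad\psi(v)=1-p(v)-\gamma\,\big(T-\mathrm{depth}(v)\big).$$

Note that $\psi$ vanishes at accepting leaves. Define scores $\phi_i$ with values in $[-1,1]$ by $\phi_i(\bot)=0$ and

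$$\phi_1(v,s)=\phi_2(v,s)=s\,\psi(v),\qquad\phi_1(z,s)=\frac{s\,\chi(z)}4,\qquad\phi_3(u,s)=s\,\frac{p(u0)-p(u1)}2 .$$

We claim that for every allowed $v$ and every $\sigma$,

$$\sigma\sum_{i=0}^3\phi_i\big(U_i(v,\sigma)\big)\ge\gamma. \tag{5}$$

Suppose $v$ has a parent $u$. The terms $i=1,2$ contribute $\psi(v)-\psi(u)=p(u)-p(v)+\gamma$. If $u$ is a prover node, this is at least $\gamma$, and the other terms vanish. If $u$ is a chance node, the term $i=3$ contributes $p(v)-p(u)$, so the total is $\gamma$.

Suppose instead that $v$ is the root of $\Gamma_{z,\kappa}$. The sum is $1-p(v)-\gamma T+\kappa\chi(z)/4$. If $\kappa=\chi(z)$, use $p(v)\le1$, and otherwise use $p(v)\le1/2$. In both cases the sum is at least $1/4-\gamma T=\gamma$. This proves (5).

**The guessing problem.** Let $R=4^d$ be the least power of four with $R\ge64/(\gamma^2\eta)$. A parameter consists of a sign $\sigma$ and allowed nodes $v_j$ for $j\in\mathbb F_4^d$. Its target is $\sigma$.

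A coin is a pair $\omega=(\omega',\omega'')\in\mathbb F_4\times\mathbb F_4^d$, so $r=4R$. Put $\omega_j=\omega'+\langle\omega'',j\rangle$, and identify $\mathbb F_4$ with $\{0,1,2,3\}$. The $\omega_j$ are uniform and pairwise independent. The view is

$$V_\omega=\big(U_{\omega_j}(v_j,\sigma)\big)_{j\in\mathbb F_4^d}.$$

This definition uses only node types and leaf labels, which gives the efficiency claim.

**Item 1.** Guess the sign of $\sum_j\phi_{\omega_j}(U_{\omega_j}(v_j,\sigma))$. Fix a parameter. After multiplication by $\sigma$, the terms are pairwise independent and lie in $[-1,1]$. By (5), each has mean at least $\gamma/4$. By Chebyshev's inequality, the guess is wrong with probability at most $16/(R\gamma^2)\le\eta/4$. Its error is therefore at most $\eta$.

**Item 2.** Let $\sigma$ be uniform, and draw the $v_j$ independently from $\frac12(\mu_{z,+}+\mu_{z,-})$. By $(\ast)$, the distribution of each basic view no longer depends on $\sigma$. Given $\omega$ and $\sigma$, the coordinates of $V_\omega$ are independent. So $(\omega,V_\omega)$ is independent of $\sigma$, and every guess has error at least $1$ under this prior.

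**Item 3.** Let $\sigma$ be uniform. Draw each $v_j$ independently, by first drawing $z\sim\nu$ and then $v_j\sim\mu_{z,\chi(z)}$. Call this prior $\pi$. Expanding $\mathbb E(g-\sigma)^2\le1-\alpha$ gives

$$\mathbb E[g\mid\sigma=+1]-\mathbb E[g\mid\sigma=-1]\ge\alpha .$$

Fix a coin $\omega$ for which this difference is at least $\alpha$. Change the sign from $-1$ to $+1$ in one coordinate of the view at a time. Some coordinate $j$ increases the expectation by at least $\alpha/R$. Since the coordinates are independent, we can fix all the others to obtain $g'$ with

$$\mathbb E\,g'\big(U_{\omega_j}(v_j,+1)\big)-\mathbb E\,g'\big(U_{\omega_j}(v_j,-1)\big)\ge\alpha/R .$$

By $(\ast)$, the left side vanishes unless $\omega_j=1$. In that case it equals

$$\frac1{T+1}\,\mathbb E_{z\sim\nu}\big[g'(z,\chi(z))-g'(z,-\chi(z))\big]=\frac1{T+1}\,\mathbb E_{z\sim\nu}\big[\chi(z)\big(g'(z,+1)-g'(z,-1)\big)\big].$$

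The last expectation is therefore at least $(T+1)\alpha/R\ge\alpha/r$. □
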